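# Maximal Invariance of Data-Driven Partitions for Divergence Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The divergence is unchanged by any change of variables. On the line, a spacing estimator can share this property at every sample size. This paper determines how much of it survives in $\mathbb{R}^d$, $d\ge 2$. A universally consistent estimator can be invariant under the rigid motions and a further family of changes of variables if and only if these maps are all projective or all Möbius. Both possibilities are attained by data-driven partitions. In every other case, an invariant statistic has the same distribution for all pairs of densities supported in a certain ball. The statistic need only be measurable and invariant in law, and the maps need only be locally defined and locally bi-Lipschitz. The obstruction extends to mutual information. The invariance of coordinatewise rank estimators is also shown to be maximal, up to reflections and permutations of the axes.**

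## I. Introduction

Consider two probability measures $P$ and $Q$ on $\mathbb{R}^d$ that have Lebesgue densities. Their divergence

$$D(P\|Q)=\int\log\frac{dP}{dQ}\,dP \tag{1}$$

does not depend on the coordinates in which the data are recorded: $D(gP\|gQ)=D(P\|Q)$ for every Borel injection $g$. Given independent i.i.d. samples $X_1^n$ from $P$ and $Y_1^m$ from $Q$, with empirical measures $P_n$ and $Q_m$, Wang, Kulkarni and Verdú [1] and Silva and Narayanan [2] estimate (1) by

$$\hat D_{n,m}=\sum_{A\in\pi_m(Y_1^m)}P_n(A)\log\frac{P_n(A)}{Q_m(A)}, \tag{2}$$

where the partition $\pi_m(Y_1^m)$ is computed from the second sample. Their basic example is the $l_m$-spacing scheme, which cuts the line at every $l_m$-th order statistic. For this scheme (2) depends only on ranks, so no increasing change of variables affects its value.

Which changes of variables can a consistent estimator ignore when $d\ge2$? It cannot ignore all of them, since a diffeomorphism can carry any list of distinct points to any other of the same length. Czyż *et al.* [4] made this observation for mutual information. That leaves much room between the rigid motions and the full diffeomorphism group. Could one estimator, for example, ignore rigid motions and also the passage from positive data to their logarithms?

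We answer the question for all families of maps that include the rigid motions. There are exactly two maximal families, the projective maps and the Möbius maps, and an estimator of the form (2) attains each. A single map of any other kind rules out consistency for every estimator.

The closest earlier results concern transitivity on finite sets. Bogomolov and Rovinsky [5] show that the projective group and one non-collineation generate a group that is $N$-transitive for every $N$. Cheng *et al.* [6] prove an interpolation theorem for flows of affine-invariant nonlinear families of vector fields. Both start from much more symmetry than the rigid motions. Kwakkel and Tal [7] study groups of homeomorphisms of the two-sphere that contain the rotations. The special place of projective and conformal geometry among Lie algebras of vector fields is classical [8], and Lemma 5 below belongs to that theory. Here no Lie structure is given, and neither the map nor the statistic is smooth. We obtain smoothness from Lemma 4, a local vector-valued relative of results on mean value equations [9] and the discrete Pompeiu problem [10]. The constructive half uses the known device of a coordinate system made from sample points [11].

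### A. Preliminaries

A *change of variables* is a homeomorphism $g:U\to U'$ between nonempty connected open subsets of $\mathbb{R}^d$ such that $g$ and $g^{-1}$ are locally Lipschitz. It is *projective* if it has the form $g(x)=(Ax+c)/(b\cdot x+b_0)$. It is *Möbius* if it is the restriction of a composition of similarities and the inversion $x\mapsto x/|x|^2$. A *rigid motion* is a map $x\mapsto a+Rx$ with $R\in SO(d)$. Maps act on lists of points entry by entry.

All distributions below have densities. A Borel statistic $T=T(X_1^n,Y_1^m)$ is *invariant in law* under $g$ if $T(gX_1^n,gY_1^m)$ and $T(X_1^n,Y_1^m)$ have the same distribution whenever $P(U)=Q(U)=1$ and $D(P\|Q)<\infty$. An estimator $(T_{n,m})$ is *universally consistent* if

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb{P}\big(|T_{n,m}-D(P\|Q)|>\epsilon\big)=0$$

for every $\epsilon>0$ and every pair with finite divergence. The order of the limits follows [2], and our negative results do not depend on it.

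A partition scheme $\Pi=\{\pi_1,\pi_2,\dots\}$ is *equivariant* under $g$ if the following holds for all $y_1^m\in U^m$ and $x,x'\in U$: the points $x,x'$ share a cell of $\pi_m(y_1^m)$ exactly when $gx,gx'$ share a cell of $\pi_m(gy_1^m)$. In that case $g$ leaves the value of (2) unchanged on every sample in $U$.

A function $\phi$ on $(\mathbb{R}^d)^N$ is *a.e. invariant* under $g$ if $\phi(gz)=\phi(z)$ for almost every $z\in U^N$. Let $E_c$ be the set of Lebesgue density points of $\{\phi>c\}$. Locally bi-Lipschitz maps preserve null sets and density points, so a.e. invariance gives the exact relation

$$z\in E_c\iff gz\in E_c\qquad\text{for every }z\in U^N. \tag{3}$$

We use two known results. The first is a form of the completeness of order statistics [12].

**LEMMA 1:** Let $T$ be invariant in law under $g$, and let $f$ be bounded and Borel. Let $\phi_f$ be the average of $f(T)$ over all permutations within each sample. Then $\phi_f$ is a.e. invariant under $g$.

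*Proof:* Put $\delta=\phi_f\circ g-\phi_f$. Then $\int\delta\,p^{\otimes n}q^{\otimes m}=0$ for densities $p,q$ on $U$ with finite divergence. Replacing $q$ by $(1-\epsilon)q+\epsilon p$ and letting $\epsilon\to0$ removes the finiteness restriction. By homogeneity we may take $p=\sum_{i\le n}s_i\mathbb{1}_{A_i}$ and $q=\sum_{j\le m}t_j\mathbb{1}_{B_j}$, with bounded boxes $A_i,B_j\subset U$ and $s_i,t_j>0$. The coefficient of $s_1\cdots s_nt_1\cdots t_m$ is $n!\,m!$ times the integral of $\delta$ over $A_1\times\dots\times B_m$. All these integrals vanish, so $\delta=0$ a.e. ■

**LEMMA 2:** (Silva and Narayanan [2, Theorem 3]) Let $d=1$ and $D(P\|Q)<\infty$. For the $l_m$-spacing scheme with $l_m=\lfloor m^{3/4}\rfloor$,

$$\lim_{m\to\infty}\lim_{n\to\infty}\hat D_{n,m}=D(P\|Q)\quad\text{almost surely.} \tag{4}$$

## II. Invariant Estimation of the Divergence

**THEOREM 1:** Let $d\ge2$, and let $\mathcal{G}$ be a family of changes of variables that includes the rigid motions. The following are equivalent.

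- **a)** Some universally consistent estimator is invariant in law under every $g\in\mathcal{G}$.
- **b)** Either every $g\in\mathcal{G}$ is projective, or every $g\in\mathcal{G}$ is Möbius.
- **c)** Some partition scheme is equivariant under every $g\in\mathcal{G}$ and satisfies (4) whenever $D(P\|Q)<\infty$.

If **b)** fails, there is a ball $B$, depending only on $\mathcal{G}$, with the following property. Every statistic that is invariant in law under $\mathcal{G}$ has the same distribution for all $P,Q$ concentrated on $B$. If the maps in $\mathcal{G}$ are defined on all of $\mathbb{R}^d$, every ball has this property.

For $d=1$, statements **a)** and **c)** hold for every family $\mathcal{G}$.

*Proof:* Clearly **c)** implies **a)**. We first construct the partitions and then prove the obstruction.

**Part 1: (Construction)** Suppose that **b)** holds. Regard $\mathbb{R}^d$ as a subset of $M$, where $M$ is real projective space in the projective case and $\mathbb{R}^d\cup\{\infty\}$ in the Möbius case. The first $d+2$ reference points $y=(y_1,\dots,y_{d+2})$ determine a transformation $F_y$ of $M$ as follows.

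In the projective case, call $y$ *regular* if no $d+1$ of its points lie on a hyperplane. Let $F_y$ be the unique projective map that sends these points to $[e_0],\dots,[e_d],[e_0+\dots+e_d]$.

In the Möbius case, call $y$ *regular* if its points do not lie on one sphere or hyperplane. Let $F_y$ be the Möbius map such that

- $F_yy_1=\infty$, $F_yy_2=0$ and $F_yy_3=e_1$;
- for $2\le k\le d$, the point $F_yy_{k+2}$ lies in the span of $e_1,\dots,e_k$ and has positive $k$-th coordinate.

This map exists and is unique. An inversion centered at $y_1$ makes the other $d+1$ points affinely independent. The Möbius maps that fix $\infty$ are the similarities, and Gram–Schmidt selects exactly one of them.

In both cases almost every $y$ is regular, $F_y$ is continuous in $y$, and each $g\in\mathcal{G}$ preserves regularity. Uniqueness gives $F_{gy}\circ g=F_y$. Fix a Borel isomorphism $\theta:M\to[0,1]$ that carries normalized volume to Lebesgue measure [13, Theorem 17.41], and define the score

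$$s(x|y)=\theta(F_yx),\qquad\text{so that}\qquad s(gx|gy)=s(x|y). \tag{5}$$

Put $m'=m-d-2$. Let $\pi_m(y_1^m)$ be the preimage under $s(\cdot|y)$ of the $l_{m'}$-spacing partition formed by the scores of $y_{d+3},\dots,y_m$. Use the trivial partition if $m'\le1$ or $y$ is not regular. This scheme is equivariant by (5).

Condition on $Y_1^{d+2}=y$. The score is a Borel injection under which preimages of null sets are null. The remaining scores are therefore i.i.d. samples from two densities on the line with divergence $D(P\|Q)$, and Lemma 2 applies to them. Counting the first $d+2$ points in $Q_m$ multiplies each empirical cell mass by a factor between $m'/m$ and $1+(d+2)/l_{m'}$. This does not change the limit, so **c)** holds.

For $d=1$ every change of variables is strictly monotone. Use instead the score $s(x|y)=\operatorname{sign}(y_2-y_1)\,x$. The order of the scores is then invariant, and the same argument applies.

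**Part 2: (Obstruction)** The remaining assertions follow from the next statement.

**LEMMA 3:** Let $d\ge2$ and suppose that **b)** fails. There is a ball $B$ such that, for every $N$, every bounded Borel function $\phi$ on $(\mathbb{R}^d)^N$ that is a.e. invariant under $\mathcal{G}$ is a.e. constant on $B^N$. If all the maps are defined on $\mathbb{R}^d$, any ball can be used.

Indeed, Lemmas 1 and 3 show that $\mathbb{E}f(T)=\mathbb{E}\phi_f$ is the same for all pairs concentrated on $B$. These pairs have different divergences, so **a)** fails.

To prove Lemma 3, choose $g_1\in\mathcal{G}$ that is not projective and $g_2\in\mathcal{G}$ that is not Möbius. They may coincide. Let $\mathfrak e$ be the space of vector fields $w(x)=c+Sx$ with $S$ skew-symmetric. Their flows $e^{tw}$ are rigid motions. For a change of variables $g$ put

$$g^*w(x)=Dg(x)^{-1}w(g(x)). \tag{6}$$

By Rademacher's theorem $g$ is differentiable at almost every $x$. At each such point $Dg(x)$ is invertible and $g^{-1}$ is differentiable at $g(x)$. The field (6) is locally bounded.

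For an open ball $B$, let $\Omega\subset B^N$ be the set of lists of distinct points. It has full measure, and it is connected because $d\ge2$. Our tool is the following lemma, proved in Appendix I.

**LEMMA 4:** Let $d\ge2$, let $z_1,\dots,z_N$ be distinct points, and let $\xi_1,\dots,\xi_N$ be nonzero vectors. There is an integer $K$, depending only on these, with the following property. Suppose that a vector field $v$ is integrable near each $z_j$ and satisfies

$$\sum_{j=1}^N(R\xi_j)\cdot v(a+Rz_j)=0 \tag{7}$$

for almost every $(a,R)$ near $(0,I)$ in $\mathbb{R}^d\times SO(d)$. Then near each $z_j$ the field agrees a.e. with a polynomial of degree less than $K$.

We distinguish three cases.

***Case 1:*** *For some $g\in\{g_1,g_2\}$ and $w\in\mathfrak e$, the field $v=g^*w$ is not a.e. a polynomial on the domain $U$ of $g$.*

Since $U$ is connected, there is a point $p\in U$ such that $v$ is not a.e. a polynomial on any neighborhood of $p$. Choose $\rho$ so that $U$ contains the ball of radius $2\rho$ about $p$, and let $B$ be any ball of radius $\rho$.

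Fix $z\in\Omega$. Consider the rigid motions $\gamma(x)=a+Rx$ for which $g$ is defined and differentiable at every $\gamma z_j$. With $h=g\circ\gamma$, put $\psi_t^\gamma=h^{-1}\circ e^{tw}\circ h$. The map $(t,z')\mapsto\psi_t^\gamma(z')$ is continuous near $(0,z)$, and the chain rule gives

$$\psi^\gamma_t(z+u)=z+u+t\,u_\gamma+o(|t|+|u|),\qquad u_\gamma=\big(R^{-1}v(\gamma z_j)\big)_{j\le N}. \tag{8}$$

The vectors $u_\gamma$ span $\mathbb{R}^{dN}$. Otherwise some $\xi=(\xi_1,\dots,\xi_N)$, with $\xi_k\ne0$ for some $k$, is orthogonal to all of them. All the points $z_j+p-z_k$ lie in $U$, so the translated field $v(\cdot+p-z_k)$ satisfies (7). Apply Lemma 4 to the indices with $\xi_j\ne0$. It makes $v$ a polynomial near $p$, a contradiction.

Choose a basis $u_{\gamma_1},\dots,u_{\gamma_{dN}}$ and define

$$\Psi(t)=\psi_{t_1}^{\gamma_1}\circ\dots\circ\psi_{t_{dN}}^{\gamma_{dN}}(z).$$

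This map is continuous near $0$. By (8), $\Psi(t)=z+Jt+o(|t|)$ with $J$ invertible. For $z'$ close to $z$, the map $t\mapsto t-J^{-1}(\Psi(t)-z')$ sends a small closed ball into itself. Brouwer's theorem gives a fixed point, at which $\Psi(t)=z'$.

Thus every $z'$ near $z$ is reached from $z$ by finitely many applications of $g$, $g^{-1}$ and rigid motions. By (3), $z'\in E_c$ exactly when $z\in E_c$. Hence $E_c\cap\Omega$ is both open and closed in $\Omega$, so it is empty or equal to $\Omega$. This holds for every $c$, and so $\phi$ is a.e. constant on $B^N$.

In the other two cases every field $g_i^*w$ is a polynomial. Taking $w$ constant shows that $(Dg_i)^{-1}$ agrees a.e. with a polynomial matrix. Its determinant is locally bounded away from zero on the domain, because $g_i$ is locally Lipschitz. Hence $g_1$ and $g_2$ are smooth. After composing them with translations, we may assume that both domains contain a common ball $B$.

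Let $\mathfrak g$ be the Lie algebra of polynomial fields generated by $\mathfrak e$, $g_1^*\mathfrak e$ and $g_2^*\mathfrak e$. For $w\in\mathfrak e$, bracketing with $w$ preserves the finite-dimensional space of fields in $\mathfrak g$ of degree at most $k$. Exponentiating, we find that $\mathfrak g$ is invariant under pullback by rigid motions.

***Case 2:*** *The degrees in $\mathfrak g$ are unbounded.*

Write $L_v=\sum_jv(z_j)\cdot\nabla_{z_j}$. Each generator $v$ of $\mathfrak g$ has local flow $e^{tw}$ or $g_i^{-1}\circ e^{tw}\circ g_i$, and these flows preserve $\phi$ a.e. Hence $L_v\phi=0$ as a distribution on $B^N$. Since $[L_v,L_{v'}]=L_{[v,v']}$, the same holds for all $v\in\mathfrak g$.

At every $z\in\Omega$, the vectors $(v(z_j))_{j\le N}$ with $v\in\mathfrak g$ span $\mathbb{R}^{dN}$. Otherwise some $\xi\neq0$ is orthogonal to all of them. By the invariance of $\mathfrak g$, every $v\in\mathfrak g$ then satisfies (7), and Lemma 4 bounds the degrees.

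Near each point of $\Omega$, every coordinate derivative is therefore a smooth combination of operators $L_v$. So $\nabla\phi=0$ on $\Omega$, and $\phi$ is a.e. constant on $B^N$.

***Case 3:*** *The degrees in $\mathfrak g$ are bounded.*

We show that this case cannot occur. Let

$$\mathfrak p=\{c+Ax+(b\cdot x)x\},\qquad \mathfrak c=\{c+(S+\lambda I)x+2(b\cdot x)x-|x|^2b\},$$

where $A$ is arbitrary and $S$ is skew-symmetric. Fields in $\mathfrak p$ have projective flows, and fields in $\mathfrak c$ have Möbius flows. The next lemma is proved in Appendix II.

**LEMMA 5:** Let $d\geq 2$. A Lie algebra of polynomial fields of bounded degree that contains $\mathfrak e$ is contained in $\mathfrak p$ or in $\mathfrak c$.

Let $h=g_i^{-1}$, and let $x$ be any point in its domain. For each small rotation $\gamma$ about $x$, with linear part $R$, we have

$$h\circ\gamma=\chi\circ h\quad\text{near }x, \tag{9}$$

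where $\chi$ belongs to the flow of a field in $g_i^*\mathfrak e$.

Suppose that $\mathfrak g\subset\mathfrak p$. For $u\ne0$, let $\kappa(u)$ be the component of $Dh(x)^{-1}D^2h(x)(u,u)$ orthogonal to $u$. Projective maps send lines to lines, so replacing $h$ by $\chi\circ h$ does not change $\kappa$. Thus (9) gives $\kappa(Ru)=R\kappa(u)$ for small rotations, and hence for all $R\in SO(d)$. Take $R$ to be the half-turn in a plane containing $u$ and $\kappa(u)$. Then

$$\kappa(u)=\kappa(-u)=R\kappa(u)=-\kappa(u).$$

So $\kappa=0$ at every $x$, and $h$ maps segments into lines. A continuous injection of a ball in $\mathbb{R}^d$, $d\ge2$, with this property is projective [14]. The domain is connected, so $h$ is projective. This contradicts the choice of $g_1$.

Suppose that $\mathfrak g\subset\mathfrak c$, and put $G=Dh(x)^{\top}Dh(x)$. By (9), $R^\top GR$ is a positive multiple of $G$. Comparing determinants shows that it equals $G$. So $G$ is scalar and $h$ is conformal. For $d\ge3$, Liouville's theorem shows that $h$ is Möbius. For $d=2$, either $h$ or $\bar h$ is holomorphic. By (9), its Schwarzian derivative at $x$ is unchanged on multiplication by $e^{2i\vartheta}$ for all small $\vartheta$. The Schwarzian therefore vanishes everywhere, and again $h$ is Möbius. This contradicts the choice of $g_2$.

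If the domains are all of $\mathbb{R}^d$, the ball in Cases 1 and 2 is arbitrary. This proves Lemma 3 and the theorem. ■

**REMARK 1:** A consistent estimator that is invariant under rigid motions cannot also be invariant under the coordinatewise logarithm, or under $(x_1,x_2)\mapsto(x_1,x_2+x_1^2)$, or under a single non-affine piecewise linear homeomorphism. It may be invariant under shears or under the inversion, but not under both. The obstruction applies to arbitrary statistics, so it also covers estimators of other divergences and two-sample tests.

The obstruction holds for mutual information as well, when only one of the two variables is transformed.

**THEOREM 2:** Let $d\ge2$, let $\mathcal{G}$ include the rigid motions and violate **b)**, and let $B$ be the ball of Lemma 3. Let $T$ be a statistic of $n$ i.i.d. pairs $(Z_i,W_i)$ with a joint density on $\mathbb{R}^d\times\mathbb{R}^{d'}$. Suppose that applying any $g\in\mathcal{G}$ to the $Z_i$ leaves the law of $T$ unchanged, whenever $Z_1$ is concentrated on the domain of $g$. Then, for $Z_1$ concentrated on $B$, the law of $T$ depends only on the law of $W_1$. In particular, such statistics cannot estimate $I(Z;W)$ consistently.

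*Proof:* Let $\phi(z,w)$ be the average of $f(T)$ over permutations of the pairs. The proof of Lemma 1 gives $\phi(gz,w)=\phi(z,w)$ a.e. For each bounded box $C\subset(\mathbb{R}^{d'})^n$, Lemma 3 shows that $\int_C\phi(z,w)\,dw$ is a.e. constant on $B^n$. Letting $C$ range over the rational boxes shows that, for $z\in B^n$, $\phi$ is a.e. a function of $w$ alone. ■

## III. Applications

Theorem 1 assumes invariance under rotations. The usual multivariate version of the spacing scheme gives up rotations and gains an infinite-dimensional group instead. We show that this group is essentially maximal too.

### A. Statistically Equivalent Blocks in Several Dimensions

Gessaman's partition cuts at order statistics of one coordinate after another, and it leads to a consistent divergence estimate [3]. It is equivariant under the group $\mathcal{R}$ of maps $x\mapsto(f_1(x_1),\dots,f_d(x_d))$, where each $f_k$ is an increasing diffeomorphism of the line. Averaging the estimate over reflections and permutations of the axes adds these finitely many symmetries. Locally, no other kind of map can be added.

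**THEOREM 3:** Let $d\ge2$. Suppose that a universally consistent estimator is invariant in law under $\mathcal{R}$ and under a change of variables $g$. Then on every bounded open box $C$ in the domain of $g$,

$$g(x)=\big(f_1(x_{\tau(1)}),\dots,f_d(x_{\tau(d)})\big)$$

for some permutation $\tau$ and strictly monotone functions $f_1,\dots,f_d$.

*Proof:* The hyperplanes $z_{i,k}=z_{j,k}$ divide $(\mathbb{R}^d)^N$ into open chambers, and $\mathcal{R}$ is transitive on each chamber. By (3), each function $\phi_f$ of Lemma 1 is a.e. constant on each chamber.

Fix $k$. Some $\phi=\phi_f$ must depend on the order of the $k$-th coordinates. Otherwise the estimator could not distinguish $(Q,Q)$ from $(P,Q)$, where $P$ and $Q$ are product measures that differ only in the $k$-th factor. So $\phi$ takes different values on two chambers that share a facet in some hyperplane $z_{i,k}=z_{j,k}$.

Write $x\prec x'$ if $x_k=x'_k$ and, for each $r\ne k$, the sign of $x'_r-x_r$ is the sign of $z_{j,r}-z_{i,r}$ on this facet. Any pair $x\prec x'$ in $C$ extends to a list $z\in C^N$ on the facet with $z_i=x$ and $z_j=x'$. The other points of the list range over a nonempty open set. Choose them so that their images share no coordinate with one another or with $gx$ and $gx'$. The function $\phi$ is not a.e. constant near $z$, hence not near $gz$, so $gz$ lies in no chamber. Consequently

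$$x\prec x'\ \Longrightarrow\ g_r(x)=g_r(x')\ \text{ for some }r, \tag{10}$$

where $g_r$ now denotes the $r$-th component of $g$.

Fix a slice $H=C\cap\{x_k=c\}$. By invariance of domain, two components of $g$ cannot both be constant on an open piece of $H$. By (10), every small open piece of $H$ is covered by finitely many closed level sets of components, and one of these has interior. So there is a dense set of points $x\in H$ near which exactly one component $g_r$ is constant.

Take such a point $x$ and any $x'\succ x$. The sets $\{g_s=g_s(x')\}$, $s\ne r$, are nowhere dense in $H$ near $x$. Applying (10) at a nearby point outside these sets gives $g_r(x')=g_r(x)$. Thus $g_r$ is constant on $\{x'\in H:x'\succ x\}$. These open sets cover $H$, and any two of them intersect. Hence exactly one component is constant on all of $H$.

The levels $c$ that correspond to different components form disjoint relatively closed sets covering an interval. One component therefore serves for all levels, and it is a function of $x_k$ alone. Since $g$ is a homeomorphism, different values of $k$ give different components, and each of these functions is strictly monotone. ■

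**REMARK 2:** We have not classified the families that are only assumed to include translations. We also do not know whether Theorem 1 remains true for homeomorphisms that preserve null sets but are not locally bi-Lipschitz.

## Appendix I: Proof of *Lemma* 4

*Proof:* Convolving (7) in the variable $a$ shows that mollifications of $v$ satisfy it everywhere on a fixed smaller neighborhood. An $L^1$ limit of polynomials of degree less than $K$ on a ball is again such a polynomial. We may therefore assume that $v$ is smooth.

Put $V(a)=(v(a+z_j))_{j\le N}$. Substitute $R=e^{tS}$ in (7), with $S$ skew-symmetric, and differentiate $k$ times at $t=0$. The result is a constant-coefficient differential equation for $V$. Its symbol is the row vector with blocks

$$\frac{d^k}{dt^k}\Big|_{t=0}\Big[e^{tS}\xi_j\,\exp\big(\zeta\cdot(e^{tS}-I)z_j\big)\Big],\qquad j\le N, \tag{11}$$

which are polynomials in $\zeta\in\mathbb{C}^d$. The dot product is extended bilinearly. Collect these rows, for all $S$ and $k\geq 0$, into a matrix $\mathsf P(\zeta)$ with $dN$ columns. Then $\mathsf P(\partial)V=0$.

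We claim that $\mathsf P(\zeta)$ has rank $dN$ for every $\zeta\ne0$. Given the claim, the $dN\times dN$ minors have no common zero outside the origin. By Hilbert's Nullstellensatz, the ideal they generate contains all monomials of some degree $K$. By Cramer's rule, each minor $\mu$ satisfies $\mu(\partial)V=0$. So all derivatives of $V$ of order $K$ vanish, which proves the lemma.

To prove the claim, suppose that $\mathsf P(\zeta)c=0$ with $c=(c_1,\dots,c_N)$, and put $b_j=e^{-\zeta\cdot z_j}c_j$. The bracket in (11) is entire in $t$, and every rotation is the exponential of a skew-symmetric matrix. Hence

$$\sum_j(b_j\cdot R\xi_j)\,e^{\zeta\cdot Rz_j}=0\qquad\text{for all }R\in SO(d). \tag{12}$$

After reordering the axes and possibly reversing the second one, we may assume that $\zeta_1-i\zeta_2\ne0$. Let $T_\vartheta$ be the rotation by $\vartheta$ in the first two coordinates, and put $s=e^{i\vartheta}$. For $x\in\mathbb{R}^d$,

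$$\zeta\cdot T_\vartheta x=\tfrac12(\zeta_1-i\zeta_2)(x_1+ix_2)\,s+\tfrac12(\zeta_1+i\zeta_2)(x_1-ix_2)\,s^{-1}+\sum_{r\ge3}\zeta_rx_r .$$

For a dense set of rotations $R_0$, the points $R_0z_j$ have distinct projections onto the first two coordinates. For such an $R_0$, putting $R=T_\vartheta R_0$ in (12) gives

$$\sum_j\Lambda_j(s)\,e^{\alpha_js+\beta_j/s}=0. \tag{13}$$

Here the $\alpha_j$ are distinct and the $\Lambda_j$ are Laurent polynomials. The value $\Lambda_j(1)$ equals $b_j\cdot R_0\xi_j$ times a nonzero constant.

Identity (13) holds on the unit circle, and hence for all $s\ne0$. Let $s\to\infty$ along a ray on which the numbers $\operatorname{Re}(\alpha_js)$ are distinct. If some $\Lambda_j$ were nonzero, one term would dominate all the others, contradicting (13). So every $\Lambda_j$ vanishes, and $b_j\cdot R_0\xi_j=0$ for a dense set of $R_0$. Since $\xi_j\ne0$ and $d\ge2$, the vectors $R_0\xi_j$ span $\mathbb{C}^d$. Thus every $b_j$ is zero, and $c=0$. ■

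## Appendix II: Proof of *Lemma* 5

*Proof:* Call the algebra $\mathfrak g$, and let $K$ be its largest degree. If $K\le1$ then $\mathfrak g\subset\mathfrak p$, so assume that $K\ge2$. Let $\mathfrak l_k$ be the space of degree-$k$ homogeneous parts of the fields in $\mathfrak g$ of degree at most $k$. As observed in Section II, $\mathfrak g$ is invariant under rotations, and hence so is each $\mathfrak l_k$. Moreover

$$\partial_i\mathfrak l_k\subset\mathfrak l_{k-1},\qquad[\mathfrak l_j,\mathfrak l_k]\subset\mathfrak l_{j+k-1}.$$

In particular $\mathfrak l_k\ne0$ for $k\le K$, and

$$[\mathfrak l_2,\mathfrak l_K]=0. \tag{14}$$

Regard $\mathfrak l_1$ as a space of matrices. It contains the skew-symmetric ones. The trace-free symmetric matrices form a nontrivial irreducible real representation of $SO(d)$, so there are two possibilities.

*First possibility: $\mathfrak l_1$ contains $\mathfrak{sl}_d$.* Under $\mathfrak{sl}_d$, the homogeneous fields of degree $k\geq1$ split into two inequivalent irreducible summands [15]. One consists of the fields with $\operatorname{div}v=0$ and contains $u_k=x_2^ke_1$. The other consists of the fields $p(x)x$ and contains $r_k=x_2^{k-1}x$. So each nonzero $\mathfrak l_k$ contains $u_k$ or $r_k$.

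Suppose that $\mathfrak l_2$ contains the first summand, and thus the field $x_1^2e_2$. The brackets of this field with $u_K$ and $r_K$ have first components $Kx_1^2x_2^{K-1}$ and $(K-1)x_1^3x_2^{K-2}$. Both are nonzero, contradicting (14). Hence $\mathfrak l_2=\{(b\cdot x)x\}$. Neither $\partial_2u_3=3x_2^2e_1$ nor $\partial_1r_3=x_2^2e_1$ lies in this space, so $\mathfrak l_3=0$. Therefore $K=2$ and $\mathfrak g\subset\mathfrak p$.

*Second possibility: every matrix in $\mathfrak l_1$ has the form $S+\lambda I$.* Let $\sigma(v)$ be the trace-free symmetric part of $Dv$. For $v\in\mathfrak l_k$ it is homogeneous of degree $k-1$, and its derivatives of order $k-1$ vanish. Thus $\sigma(v)=0$.

For $d\ge3$, the solutions of $\sigma(v)=0$ are exactly the fields in $\mathfrak c$, by the infinitesimal form of Liouville's theorem [8]. So $K=2$. For $d=2$, the equation says that $v$ is holomorphic in $z=x_1+ix_2$. Since $[\alpha z^2,\beta z^K]=\alpha\beta(K-2)z^{K+1}$, (14) again gives $K=2$.

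In either case, every $v\in\mathfrak g$ has the form

$$v=c+Ax+2(b\cdot x)x-|x|^2b,$$

and every $b\in\mathbb{R}^d$ occurs, by rotation invariance. The constant matrix $\sigma(v)$ vanishes when $b=0$, so it is a linear function $\sigma_b$ of $b$. It satisfies $\sigma_{Rb}=R\sigma_bR^\top$. For $d=2$, taking $R=-I$ gives $\sigma_b=0$. For $d\ge3$, the image of $b\mapsto\sigma_b$ is an invariant subspace of dimension at most $d$ in an irreducible representation of dimension $d(d+1)/2-1>d$. It is therefore zero. Hence $\mathfrak g\subset\mathfrak c$. ■

## References

[1] Q. Wang, S. R. Kulkarni, and S. Verdú, "Divergence estimation of continuous distributions based on data-dependent partitions," *IEEE Transactions on Information Theory*, vol. 51, no. 9, pp. 3064–3074, 2005.

[2] J. Silva and S. Narayanan, "Universal consistency of data-driven partitions for divergence estimation," in *Proc. IEEE International Symposium on Information Theory*, 2007.

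[3] J. Silva and S. Narayanan, "Information divergence estimation based on data-dependent partitions," *Journal of Statistical Planning and Inference*, vol. 140, 2010.

[4] P. Czyż, F. Grabowski, J. E. Vogt, N. Beerenwinkel, and A. Marx, "Beyond normal: On the evaluation of mutual information estimators," in *Advances in Neural Information Processing Systems*, 2023.

[5] F. Bogomolov and M. Rovinsky, "Collineation group as a subgroup of the symmetric group," *Central European Journal of Mathematics*, vol. 11, 2013.

[6] J. Cheng, Q. Li, T. Lin, and Z. Shen, "Interpolation, approximation and controllability of deep neural networks," arXiv:2309.06015, 2023.

[7] F. Kwakkel and F. A. Tal, "Homogeneous transformation groups of the sphere," arXiv:1309.0179, 2013.

[8] S. Kobayashi, *Transformation Groups in Differential Geometry*. Springer-Verlag, 1972.

[9] A. Friedman and W. Littman, "Functions satisfying the mean value property," *Transactions of the American Mathematical Society*, vol. 102, 1962.

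[10] G. Kiss, M. Laczkovich, and C. Vincze, "The discrete Pompeiu problem on the plane," *Monatshefte für Mathematik*, vol. 186, 2018.

[11] B. Chakraborty and P. Chaudhuri, "On a transformation and re-transformation technique for constructing an affine equivariant multivariate median," *Proceedings of the American Mathematical Society*, vol. 124, 1996.

[12] D. A. S. Fraser, "Completeness of order statistics," *Canadian Journal of Mathematics*, vol. 6, 1954.

[13] A. S. Kechris, *Classical Descriptive Set Theory*. Springer-Verlag, 1995.

[14] B. Shiffman, "Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball," *L'Enseignement Mathématique*, vol. 41, 1995.

[15] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer-Verlag, 1991.
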